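# Finite-Time Analysis of Iterated Lyapunov Transformations and the Optimal Diminishing Step-Size of Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hurwitz matrix becomes negative definite when it is conjugated by the square root of the solution of its Lyapunov equation. Lim and Lee used this transformation to select a step-size $\theta/(k+\xi)$ for Q-learning. We ask what happens when it is repeated. After one step, the dissipation rate of an $n\times n$ matrix can be an arbitrarily small fraction of its stability margin. After two steps, we show that the fraction exceeds $1/(4n)$, however non-normal the matrix is. After $m\ge2$ steps, the worst-case fraction is exactly $m-1$ divided by the largest zero of the Laguerre polynomial $L_n^{(m-2)}$. The iterates always converge to a normal matrix. The two-step bound gives the exact upper limit of the optimal gain $\theta$ in linear stochastic approximation. For the lower comparison system of Q-learning, the gain minimizing the asymptotic mean-squared error is at most $(1+\frac12\log|\mathcal S||\mathcal A|)/((1-\gamma)d_{\min})$, and both the logarithm and its coefficient are sharp.

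## 1 Introduction

Q-learning [1] is a basic algorithm of reinforcement learning, and its performance depends strongly on the step-size. One way to study this dependence is to model the algorithm as a switching system and to enclose it between two comparison systems [2]. The lower comparison system is linear. Its system matrix $T$ is Hurwitz, but $T+T^\top$ need not be negative definite, so the usual quadratic argument for diminishing step-sizes does not apply.

Lim and Lee [3], following [4], remove this obstacle by solving $GT+T^\top G=-I$ and passing to $G^{1/2}TG^{-1/2}$. The new matrix is negative definite, and its dissipation rate determines their step-size. It is also Hurwitz, so the same transformation can be applied to it again. This raises three questions.

1. How much of the true stability margin appears as dissipation after $m$ transformations?
2. Does the sequence of transformed matrices converge?
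3. What do the later transformations say about the best step-size?

This paper answers all three.

**Contributions**

1) We determine the worst-case ratio of stability margin to dissipation rate for every dimension $n$ and every number of steps $m$ (Theorem 4.1). For $n\ge2$ it is infinite when $m=1$, smaller than $4n$ when $m=2$, and $1+\mathcal O(\sqrt{n/m})$ when $m\ge n$. The proof shows that the iterates satisfy a one-sided commutator inequality, and turns this inequality into a recursion for Laguerre polynomials.

2) We prove that the iterates converge to a normal matrix. The convergence is geometric for diagonalizable matrices. Otherwise the error has order $m^{-1/2}$, and we compute its constant (Theorem 5.1).

3) In linear stochastic approximation with stability margin $\omega$, we show that raising the gain above $(1+\ell)/(2\omega)$ never helps, where $\ell$ is the largest zero of $L_n^{(0)}$. This threshold is attained (Theorem 6.1).

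4) For Q-learning with $n$ state-action pairs, one transformation loses a factor $n$ in the worst case, and two lose at most $1+\log n$ (Theorem 6.2). The worst-case optimal gain is $(\frac12+o(1))\log n/((1-\gamma)d_{\min})$. Dropping the logarithm can increase the asymptotic mean-squared error by a power of $n$ (Theorem 6.3).

**Related Works**

1. *Control system analysis of Q-learning:* Comparison systems are developed in [2, 3], and a recent analysis through the joint spectral radius is given in [5]. A single Lyapunov transformation is used in [3, 4].

2. *Choice of the gain:* The asymptotic covariance of stochastic approximation is classical [6, 7], and in dimension one it is minimized by $\theta=1/\omega$. Devraj and Meyn [8] show that it can be infinite for Q-learning when the gain is too small, and they study optimal matrix gains. Finite-time analyses such as [9] impose lower bounds on the gain. We know of no earlier sharp upper bound on the optimal scalar gain for non-normal systems.

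3. *Chains of Lyapunov equations:* These were used by MacFarlane [10] to compute time-weighted quadratic costs. Inverse iteration with the Lyapunov operator is a numerical method for finding rightmost eigenvalues [11]. Decay estimates from one Lyapunov equation are studied in [12].

4. *Extremal problems:* For polynomials, the extremal property of the largest Laguerre zero is classical [13, Chapter VII]. Bernstein inequalities for rational functions [14, 15] yield the order $\mathcal O(n)$ in our case $m=2$. Related estimates for exponential sums, with non-sharp constants, appear in [16]. Pták [17] found that a single repeated eigenvalue is extremal in a related discrete-time problem. To our knowledge, the exact constant for arbitrary complex spectra is new.

5. *Iterations toward normal matrices:* The iterated Aluthge transforms of a matrix converge to a normal matrix [18], as do certain matrix flows [19]. Theorem 5.1 is an analogue for a different transformation, and its proof does not use those results.

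The remaining sections are arranged in the following way.

1. Section 2 collects definitions and standard facts.
2. Section 3 introduces the iteration.
3. Section 4 bounds the dissipation rate after finitely many steps.
4. Section 5 treats the limit.
5. Section 6 applies the results to step-sizes, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $A^*$ for the conjugate transpose, $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ for the Euclidean and spectral norms. The vector of singular values of $A$ is $\sigma(A)$, and $[A,B]:=AB-BA$. Square roots of vectors are taken entrywise.

For nonnegative vectors, $x\prec_w y$ means that for every $r$ the sum of the $r$ largest entries of $x$ is at most the corresponding sum for $y$. In that case $F(x)\le F(y)$ for every symmetric convex function $F$ that is nondecreasing in each coordinate [20, Chapter 3].

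### 2.2 Lyapunov equation

For $T\in\mathbb C^{n\times n}$, define
$$
\omega(T):=-\max_i\operatorname{Re}\lambda_i(T),\qquad W(T):=-(T+T^*),\qquad \mu(T):=\tfrac12\lambda_{\min}(W(T)).
$$
We call $\omega(T)$ the *stability margin*, and $T$ is Hurwitz if $\omega(T)>0$. We call $\mu(T)$ the *dissipation rate*. It is the largest $\mu$ such that $\|e^{tT}\|\le e^{-\mu t}$ for all $t\ge0$. Hence $\mu(T)\le\omega(T)$.

The Lyapunov operator is $\mathcal L_T(Y):=-(YT+T^*Y)$. For Hurwitz $T$ it is invertible, and
$$
\mathcal L_T^{-m}(Y)=\int_0^\infty\frac{t^{m-1}}{(m-1)!}\,e^{tT^*}Ye^{tT}\,dt,\qquad m\ge1. \tag{1}
$$
In particular, $\mathcal L_T^{-1}$ preserves the order $\preceq$. For invertible $S$, direct multiplication gives
$$
S^*\,\mathcal L_{STS^{-1}}(Y)\,S=\mathcal L_T(S^*YS). \tag{2}
$$

### 2.3 Laguerre polynomials

The Laguerre polynomials $L_n^{(a)}$ are orthogonal with respect to $t^ae^{-t}dt$ on $(0,\infty)$ [13, Chapter V]. Let $z_n^{(a)}$ be the vector of zeros of $L_n^{(a)}$, and let $\ell_n^{(a)}$ be the largest zero.

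The Rodrigues formula gives $(z^me^{-z}L_{n-1}^{(m)})'=nz^{m-1}e^{-z}L_n^{(m-1)}$. Therefore
$$
q\propto L_{n-1}^{(m)}\quad\Longrightarrow\quad (z-m)q(z)-zq'(z)\propto L_n^{(m-1)}(z). \tag{3}
$$
By orthogonality, the polynomial $p_{n,a}(t):=L_n^{(a)}(t)/(t-\ell_n^{(a)})$ satisfies
$$
\int_0^\infty t^{a+1}e^{-t}p_{n,a}^2\,dt=\ell_n^{(a)}\int_0^\infty t^{a}e^{-t}p_{n,a}^2\,dt. \tag{4}
$$
By the three-term recurrence, $\sqrt{z_n^{(a)}}$ is the vector of singular values of the bidiagonal matrix with diagonal $\sqrt{a+1},\dots,\sqrt{a+n}$ and superdiagonal $\sqrt1,\dots,\sqrt{n-1}$. Thus
$$
\ell_n^{(a)}\le\big(\sqrt{n+a}+\sqrt{n-1}\big)^2. \tag{5}
$$
In particular $\ell_n^{(0)}<4n$. It is also known that $\ell_n^{(0)}/(4n)\to1$.

### 2.4 Linear stochastic approximation

Let $T$ be real and Hurwitz, and consider
$$
y_{k+1}=(I+\alpha_kT)y_k+\alpha_kw_k,\qquad \alpha_k=\frac{\theta}{k+\xi},\qquad 0<\theta<\xi. \tag{6}
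$$
Here $y_0$ is deterministic, and $(w_k)$ is a square-integrable martingale difference sequence with $\mathbb E[w_kw_k^\top]\to\Gamma$. We call $\theta$ the *gain*. The following formula is classical [6, 7].

**Lemma 2.1.** *If $\theta>1/(2\omega(T))$, then*
$$
\lim_{k\to\infty}k\,\mathbb E[y_ky_k^\top]=\Sigma_\theta:=\theta\int_0^\infty e^{t/\theta}e^{tT}\Gamma e^{tT^\top}dt. \tag{7}
$$

A short proof is included in Appendix 8.1.

### 2.5 Q-learning and its lower comparison system

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, discount factor $\gamma\in(0,1)$, and bounded, possibly random, rewards. Put $n=|\mathcal S||\mathcal A|$. At each iteration, a pair $(s,a)$ is drawn independently from a positive distribution $d$, and a reward $r$ and next state $s'$ are observed. Q-learning then adds $\alpha_k(r+\gamma\max_bQ_k(s',b)-Q_k(s,a))$ to the entry $Q_k(s,a)$.

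Let $D=\operatorname{diag}(d)$, and let $P\Pi_{Q^*}$ be the state-action transition matrix of a policy that is greedy for the optimal function $Q^*$. The lower comparison system of [3] is (6) with
$$
y_k=Q_k^L-Q^*,\qquad T=T_{Q^*}:=\gamma DP\Pi_{Q^*}-D,
$$
where $w_k$ is the update direction of Q-learning minus its conditional mean. The iterates $Q_k$ are bounded and converge to $Q^*$ almost surely [1]. Hence $\Gamma$ exists and is diagonal, with entries
$$
d(s,a)\operatorname{Var}\big(r+\gamma\max_bQ^*(s',b)\,\big|\,s,a\big).
$$

Put $\omega_0:=(1-\gamma)d_{\min}$. Taking row sums gives $\|I+\alpha T_{Q^*}\|_\infty\le1-\alpha\omega_0$ for $\alpha\in[0,1]$, as in [3]. Since $e^{tT}=\lim_k(I+tT/k)^k$, it follows that
$$
\|e^{tT_{Q^*}}\|^2\le n\|e^{tT_{Q^*}}\|_\infty^2\le ne^{-2\omega_0t}. \tag{8}
$$

**Remark 2.1.** Suppose that the optimal policy is unique. Then the greedy policy is eventually constant, and from that time on $Q_k-Q_k^L$ obeys (6) without noise. For $\theta>1/(2\omega(T))$, this difference is almost surely $o(k^{-1/2})$. Thus $\Sigma_\theta$ is also the covariance in the central limit theorem for Q-learning itself.

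## 3 Iterated similarity transformation

For a Hurwitz matrix $T$, define
$$
G(T):=\mathcal L_T^{-1}(I),\qquad \Lambda(T):=G(T)^{1/2}\,T\,G(T)^{-1/2}.
$$
This is the transformation used in [3]. It preserves the eigenvalues, satisfies $\Lambda(cT)=c\Lambda(T)$ for $c>0$, and by (2) gives
$$
W(\Lambda(T))=G(T)^{-1}\succ0. \tag{9}
$$
We study the sequence
$$
T_0:=T,\qquad T_{m+1}:=\Lambda(T_m).
$$
Although $\Lambda$ is nonlinear, the underlying quadratic forms follow a linear recursion. Put $H_m:=\mathcal L_T^{-m}(I)$, $S_0:=I$ and $S_{m+1}:=G(T_m)^{1/2}S_m$.

**Lemma 3.1.** *We have $T_m=S_mTS_m^{-1}$ and $S_m^*S_m=H_m$. For $m\ge1$,*
$$
\frac1{2\mu(T_m)}=\max_{x\ne0}\frac{x^*H_mx}{x^*H_{m-1}x}. \tag{10}
$$

*Proof.* The first identity is immediate. By (2),
$$
\mathcal L_T(S_{m+1}^*S_{m+1})=S_m^*\mathcal L_{T_m}(G(T_m))S_m=S_m^*S_m,
$$
which proves the second by induction. Applying (2) with $Y=I$ gives $S_m^*W(T_m)S_m=H_{m-1}$, and (10) follows from the Rayleigh quotient. ∎

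The next observation uses the standard model construction of Rota [21].

**Lemma 3.2.** *For every entire function $f$, the norm $\|f(T_m)\|$ is nonincreasing in $m$. In particular, $\|T_m\|\le\|T\|$, and $\mu(T_m)$ is nondecreasing.*

*Proof.* With $G=G(T)$, we have for every $x$
$$
\|f(\Lambda(T))G^{1/2}x\|^2=\|G^{1/2}f(T)x\|^2=\int_0^\infty\|f(T)e^{tT}x\|^2dt\le\|f(T)\|^2\|G^{1/2}x\|^2.
$$
The last two claims follow by taking $f(z)=z$ and $f(z)=e^{tz}$. ∎

## 4 Analysis of dissipation rate

This section compares $\mu(T_m)$ with $\omega(T)$. We first find an inequality that improves at each transformation, and then solve the associated extremal problem.

### 4.1 Construction of commutator classes

**Definition 4.1.** For an integer $m\ge1$, let $\mathcal C_m$ be the class of square matrices $B$, of any size, such that
$$
W(B)\succ0,\qquad BB^*-B^*B\preceq\frac1mW(B)^2.
$$

Write $W=W(B)$ and suppose that $W\succ0$. Expanding the products shows that
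$$
\mathcal L_B(W)=W^2-[B,B^*],\qquad W\mathcal L_B(W^{-1})W=W^2+[B,B^*].
$$
Consequently,
$$
B\in\mathcal C_m\iff \mathcal L_B(W)\succeq\Big(1-\frac1m\Big)W^2\iff\mathcal L_B(mW^{-1})\preceq(m+1)I. \tag{11}
$$

**Lemma 4.1.** *Let $T$ be Hurwitz and $m\ge1$.*

1) *If $W(T)\succeq0$, then $\Lambda(T)\in\mathcal C_1$.*

2) *Suppose that $X\succ0$ satisfies $\mathcal L_T(X)\preceq(m+1)I$ and $W(T)\succeq mX^{-1}$. Then $X\preceq(m+1)G(T)$ and $\Lambda(T)\in\mathcal C_{m+1}$.*

3) *We have $T_{m+1}\in\mathcal C_m$.*

*Proof.* Put $G=G(T)$. By (2), $G^{1/2}\mathcal L_{\Lambda(T)}(G^{-1})G^{1/2}=W(T)$. Together with (9) and the middle condition of (11), this gives
$$
\Lambda(T)\in\mathcal C_m\iff W(T)\succeq\Big(1-\frac1m\Big)G^{-1}. \tag{12}
$$
Item 1) is the case $m=1$.

For item 2), applying $\mathcal L_T^{-1}$ gives $X\preceq(m+1)G$. Hence $W(T)\succeq mX^{-1}\succeq\frac m{m+1}G^{-1}$, and (12) applies.

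Finally, $T_2\in\mathcal C_1$ by (9) and item 1). If $B\in\mathcal C_m$, then by (11) item 2) applies to $B$ with $X=mW(B)^{-1}$, so $\Lambda(B)\in\mathcal C_{m+1}$. Item 3) follows by induction. ∎

### 4.2 Proof of the worst-case bound

The key step removes one eigenvalue and applies one more transformation to the remaining block. This changes $(n,m)$ into $(n-1,m+1)$, as in (3). The use of majorization is in the spirit of [22], where it is shown to be respected by linear operators that preserve real-rootedness.

**Proposition 4.1.** *Let $B\in\mathcal C_m$ be $n\times n$ with $\omega(B)\ge1/2$, and put $X=mW(B)^{-1}$. Then*
$$
\sigma(X^{1/2})\prec_w\sqrt{z_n^{(m-1)}}.
$$

*Proof.* We use induction on $n$, for all $m$ at once. If $n=1$, then $X=m/(2\omega(B))\le m$, and $m$ is the zero of $L_1^{(m-1)}$. Now let $n\ge2$.

*Step 1: factorization.* After a unitary change of basis,
$$
B=\begin{bmatrix}B_0&u\\0&\lambda\end{bmatrix},\qquad W(B)=\begin{bmatrix}W_0&-u\\-u^*&c\end{bmatrix},
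$$
where $W_0=W(B_0)$, $\omega(B_0)\ge1/2$ and $c=-2\operatorname{Re}\lambda\ge1$. Let $X_0$ be the leading $(n-1)\times(n-1)$ block of $X$. By a further unitary change in the first $n-1$ coordinates, we may assume that $X_0=\operatorname{diag}(x)$. Block inversion gives
$$
mX_0^{-1}=W_0-\frac{uu^*}c \tag{13}
$$
and
$$
X=\begin{bmatrix}X_0&X_0u/c\\u^*X_0/c&m/c+u^*X_0u/c^2\end{bmatrix}.
$$
Define
$$
J(y,\beta,\zeta):=\begin{bmatrix}\operatorname{diag}(y)&\beta\\0&\zeta\end{bmatrix}.
$$
Then $X=J^*J$ for $J=J(\sqrt x,\beta,\sqrt{m/c})$ and $\beta=X_0^{1/2}u/c$.

*Step 2: the last column.* Since $B$ is block triangular, the leading block of the last inequality in (11) reads
$$
\mathcal L_{B_0}(X_0)\preceq(m+1)I. \tag{14}
$$
Its $i$-th diagonal entry gives $x_i[W_0]_{ii}\le m+1$. By (13), the left side equals $m+x_i|u_i|^2/c$. Therefore
$$
|\beta_i|^2=\frac{x_i|u_i|^2}{c^2}\le\frac1c\le1. \tag{15}
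$$

*Step 3: the leading block.* By (13), $W_0\succeq mX_0^{-1}$. Together with (14), Lemma 4.1 and (9) give
$$
\Lambda(B_0)\in\mathcal C_{m+1},\qquad X_0\preceq(m+1)W(\Lambda(B_0))^{-1}.
$$
The induction hypothesis applies to $\Lambda(B_0)$. Since ordered eigenvalues are monotone under $\preceq$, we obtain
$$
\sqrt x\prec_w y:=\sqrt{z_{n-1}^{(m)}}. \tag{16}
$$

*Step 4: comparison.* Let $F_r$ be the sum of the $r$ largest singular values of $J(\cdot,\cdot,\cdot)$. It is a convex function of the arguments. It is unchanged when a single entry is multiplied by a number of modulus one, because this can be achieved by diagonal unitary matrices:

- for the $i$-th diagonal entry with $i<n$, scale column $i$;
- for $\zeta$, scale the last row;
- for $\beta_i$, scale row $i$, and scale column $i$ by the inverse factor.

Hence $F_r$ is nondecreasing in the modulus of each entry. Moreover, $F_r(\cdot,\mathbf 1,\sqrt m)$ is symmetric, where $\mathbf 1$ is the all-ones vector. From (15) and (16),
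$$
F_r\big(\sqrt x,\beta,\sqrt{m/c}\big)\le F_r(\sqrt x,\mathbf 1,\sqrt m)\le F_r(y,\mathbf 1,\sqrt m).
$$

It remains to find the singular values of $\hat J=J(y,\mathbf 1,\sqrt m)$. Put $q(z)=\prod_i(z-y_i^2)$, which is proportional to $L_{n-1}^{(m)}$. A Schur complement gives
$$
\det(zI-\hat J^*\hat J)=q(z)\Big(z-m-(n-1)-\sum_i\frac{y_i^2}{z-y_i^2}\Big)=(z-m)q(z)-zq'(z).
$$
By (3), $\sigma(\hat J)=\sqrt{z_n^{(m-1)}}$. ∎

We can now state the main result.

**Theorem 4.1.** *For all $n\ge1$ and $m\ge2$,*
$$
\sup_{T\in\mathbb C^{n\times n}\ \mathrm{Hurwitz}}\frac{\omega(T)}{\mu(T_m)}=\kappa_{n,m}:=\frac{\ell_n^{(m-2)}}{m-1}\le\left(\sqrt{1+\frac{n-1}{m-1}}+\sqrt{\frac{n-1}{m-1}}\right)^2.
$$
*For $m=1$ and $n\ge2$, the supremum is infinite. Both statements remain true when $T$ is restricted to real matrices.*

*Proof.* By scaling, assume that $\omega(T)=1/2$. Lemma 4.1 gives $T_m\in\mathcal C_{m-1}$. Comparing largest entries in Proposition 4.1, we get $(m-1)/(2\mu(T_m))\le\ell_n^{(m-2)}$. This is the upper bound, and the explicit estimate follows from (5).

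For the lower bound, let $N$ have ones on the superdiagonal and zeros elsewhere, and put $T=-\frac12I+\varepsilon^{-1}N$. For any polynomial $p$ of degree less than $n$,
$$
x(t)=e^{-t/2}\big(p(t),\,\varepsilon p'(t),\,\dots,\,\varepsilon^{n-1}p^{(n-1)}(t)\big)^\top
$$
solves $\dot x=Tx$. Take $p=p_{n,m-2}$ and insert $x(0)$ into (10). By (1) and (4), the quotient tends to $\kappa_{n,m}$ as $\varepsilon\to0$.

For $m=1$, take $p(t)=t$. Then $\|x(0)\|^2=\varepsilon^2$, whereas $x(0)^*H_1x(0)\ge2$. ∎

**Corollary 4.1.** *The following inequalities hold, and their constants are best possible.*

1) *For Hurwitz $T\in\mathbb C^{n\times n}$, $\Gamma\succeq0$ and $m\ge2$,*
$$
\mathcal L_T^{-m}(\Gamma)\preceq\frac{\kappa_{n,m}}{2\omega(T)}\,\mathcal L_T^{-(m-1)}(\Gamma).
$$

2) *If $T\in\mathbb C^{n\times n}$ is Hurwitz and $T+T^*\preceq0$, then $\|G(T)\|\le\ell_n^{(0)}/(2\omega(T))$.*

3) *Let $f(t)=\sum_{j=1}^nc_je^{\zeta_jt}$, where $c_j,\zeta_j\in\mathbb C$ and $\operatorname{Re}\zeta_j\le0$. For every integer $a\ge0$,*
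$$
\int_0^\infty t^{a+1}e^{-t}|f|^2dt\le\ell_n^{(a)}\int_0^\infty t^ae^{-t}|f|^2dt.
$$

*Proof.* For $\Gamma=I$, item 1) and its sharpness restate Theorem 4.1 through (10). For $\Gamma=S^*S\succ0$, apply this case to $STS^{-1}$ and use (2). Singular $\Gamma$ follows by continuity.

In item 2), $\Lambda(T)\in\mathcal C_1$ and $W(\Lambda(T))^{-1}=G(T)$, so Proposition 4.1 applies after scaling. The bound is sharp by Theorem 4.1, since $W(T_1)\succ0$ and $\|G(T_1)\|=1/(2\mu(T_2))$ for every Hurwitz $T$.

Item 3) is item 1) with $T=\operatorname{diag}(\zeta_j-\frac12)$, $\Gamma=\mathbf 1\mathbf 1^\top$ and $m=a+2$. It is sharp by (4), on taking $f(t)=p_{n,a}((1-e^{-\varepsilon t})/\varepsilon)$ and letting $\varepsilon\to0$. ∎

### 4.3 Matrices with bounded transient growth

When the transient growth of $e^{tT}$ is controlled, the dimension can be removed from the bound.

**Theorem 4.2.** *Suppose that $\|e^{tT}\|^2\le Ke^{-2\omega_0t}$ for all $t\ge0$, where $K>1$ and $\omega_0>0$. Then, for $m\ge2$,*
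$$
\frac{\omega_0}{\mu(T_1)}\le K,\qquad\frac{\omega_0}{\mu(T_2)}\le1+\log K,\qquad\frac{\omega_0}{\mu(T_m)}\le1+\sqrt{\frac{2\log K}{m-1}}+\frac{\log K}{m-1}.
$$

*Proof.* Scale so that $2\omega_0=1$. The first bound follows from (1) and (10).

Fix $x\ne0$ and put $\psi(u)=e^u\|e^{uT}x\|^2$. The hypothesis gives $\psi(u)\le K\psi(v)$ whenever $u\ge v$. Let $U$ have the Gamma distribution with shape $j=m-1$ and scale one. By (1), the quotient in (10) equals
$$
\frac{\mathbb E[U\psi(U)]}{j\,\mathbb E[\psi(U)]}.
$$
Let $r>0$ be the unique solution of $K\,\mathbb E(U-r)_+=\mathbb E(r-U)_+$, and put $\psi_*=\min_{[0,r]}\psi$. Then $\psi\ge\psi_*$ on $[0,r]$ and $\psi\le K\psi_*$ on $[r,\infty)$. Hence $\mathbb E[(U-r)\psi(U)]\le0$, and the quotient is at most $r/j$.

For $j=1$, the equation for $r$ reads $r-1=(K-1)e^{-r}$. If $r>1+\log K$, it would give $\log K<(K-1)/K$, which is false. This proves the second bound.

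For general $j$, reweight the law of $U$ by $1$ on $[0,r]$ and by $K$ on $(r,\infty)$, and normalize. The new law has mean $r$, and its density with respect to the old law is at most $K$. Jensen's inequality gives $e^{sr}\le K(1-s)^{-j}$ for $0<s<1$. Since $-\log(1-s)\le s+s^2/(2(1-s))$, the substitution $s=1/(1+v)$ yields
$$
r\le j+\frac j{2v}+(1+v)\log K.
$$
Taking $v=\sqrt{j/(2\log K)}$ proves the third bound. ∎

## 5 Limit of the iteration

Theorem 4.1 implies that $\mu(T_m)\to\omega(T)$. We now show that the matrices themselves converge. Let $\lambda_j$ be the distinct eigenvalues of $T$, put $\omega_j=-\operatorname{Re}\lambda_j$, and let $\nu_j$ be the size of the largest Jordan block of $\lambda_j$.

**Theorem 5.1.** *For every Hurwitz matrix $T$, the sequence $T_m$ converges to a normal matrix $T_\infty$, and*
$$
\lim_{m\to\infty}\sqrt m\,\|T_m-T_\infty\|=\max_j\,2\omega_j\sqrt{\nu_j-1}.
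$$
*If $T$ is diagonalizable, the convergence is geometric.*

*Proof.* Constants in this proof may depend on $T$. Write $T=\sum_j\lambda_jP_j+N$, where $P_j$ is the spectral projection onto the generalized eigenspace $E_j$ and $N$ is the nilpotent part. For $x\in E_j$ we have $e^{tT}x=e^{\lambda_jt}p_x(t)$, where $p_x(t)=e^{tN}x$ is a polynomial of degree less than $\nu_j$.

*Step 1: the eigenspaces become orthogonal.* Since $x=e^{-tN}p_x(t)$, we have $\|p_x(t)\|\ge c(1+t)^{-n}\|x\|$. By (1) and Jensen's inequality for the Gamma distribution,
$$
x^*H_mx\ge c'm^{-2n}(2\omega_j)^{-m}\|x\|^2,\qquad x\in E_j.
$$
For $x\in E_i$ and $y\in E_j$, integrating (1) term by term gives
$$
|y^*H_mx|\le Cm^{2n}|\lambda_i+\bar\lambda_j|^{-m}\|x\|\|y\|.
$$
Now $|\lambda_i+\bar\lambda_j|^2=4\omega_i\omega_j+|\lambda_i-\lambda_j|^2$. So there is $\rho<1$ such that, for $i\ne j$, unit vectors in $S_mE_i$ and $S_mE_j$ have inner product $\mathcal O(\rho^m)$.

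It follows that the projections $P_{j,m}:=S_mP_jS_m^{-1}$ are bounded and that $P_{j,m}^*P_{i,m}=\mathcal O(\rho^m)$ for $i\ne j$. Summing over $i$ gives $P_{j,m}^*=P_{j,m}^*P_{j,m}+\mathcal O(\rho^m)$, and hence
$$
P_{j,m}-P_{j,m}^*=\mathcal O(\rho^m). \tag{17}
$$

*Step 2: the projections converge.* Put $R_m=G(T_m)^{1/2}$. By (9) and Lemma 3.2,
$$
2\mu(T_1)I\preceq R_m^{-2}\preceq2\|T\|I.
$$
We have $P_{j,m+1}=R_mP_{j,m}R_m^{-1}$. Applying (17) at $m+1$ and at $m$ gives $[R_m^2,P_{j,m}]=\mathcal O(\rho^m)$. The matrix $Y=[R_m,P_{j,m}]$ solves
$$
R_mY+YR_m=[R_m^2,P_{j,m}].
$$
Reading this equation in an eigenbasis of $R_m$ shows that $Y=\mathcal O(\rho^m)$. Therefore $P_{j,m+1}-P_{j,m}=YR_m^{-1}=\mathcal O(\rho^m)$.

By (17), the limits $P_{j,\infty}$ are mutually orthogonal Hermitian projections. Thus $T_\infty:=\sum_j\lambda_jP_{j,\infty}$ is normal, and
$$
T_m-T_\infty=S_mNS_m^{-1}+\mathcal O(\rho^m).
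$$
This settles the diagonalizable case.

*Step 3: the nilpotent part.* By Step 1 and the identity $p_{Nx}=p_x'$,
$$
\|S_mNS_m^{-1}\|=(1+o(1))\max_j\sup_{0\ne x\in E_j}\frac{\|p_x'\|_{j,m}}{\|p_x\|_{j,m}},
$$
where $\|\cdot\|_{j,m}$ is the $L^2$ norm for the probability density proportional to $t^{m-1}e^{-2\omega_jt}$.

Substitute $t=(m+\sqrt m\,u)/(2\omega_j)$. All moments of $u$ converge to those of a standard Gaussian, and $d/dt=(2\omega_j/\sqrt m)\,d/du$. In the Gaussian $L^2$ norm, the operator $d/du$ on polynomials of degree less than $\nu_j$ has norm $\sqrt{\nu_j-1}$, attained at the Hermite polynomial $\mathrm{He}_{\nu_j-1}$. Applying this to each component of $p_x$ proves the upper bound.

For the lower bound, take a Jordan chain $v_0,\dots,v_{\nu_j-1}$ in $E_j$, with $Nv_0=0$ and $Nv_i=v_{i-1}$. Put $f(t)=\mathrm{He}_{\nu_j-1}(u)$ and $p=\sum_if^{(i)}v_i$. Then $p'=Np$, so $p=p_x$ for $x=p(0)$. In both $p$ and $p'$, the terms with $i\ge1$ are smaller than the term with $i=0$ by a factor $\mathcal O(m^{-1/2})$. The upper bound is therefore attained in the limit. ∎

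## 6 Choice of step-size

### 6.1 Linear stochastic approximation

The second transformation is linked to the step-size by differentiating (7):
$$
\frac{d\Sigma_\theta}{d\theta}=\int_0^\infty\Big(1-\frac t\theta\Big)e^{t/\theta}e^{tT}\Gamma e^{tT^\top}dt. \tag{18}
$$
By (1), the right side compares the solutions of two successive Lyapunov equations.

**Theorem 6.1.** *For every real Hurwitz $n\times n$ matrix $T$ and every $\Gamma\succeq0$, the covariance $\Sigma_\theta$ is nondecreasing in the order $\preceq$ on the range*
$$
\theta\ge\theta_n:=\frac{1+\ell_n^{(0)}}{2\omega(T)}.
$$
*For every $n$, there are $T$ and $\Gamma$ for which $\theta_n$ is the unique minimizer of the variance $[\Sigma_\theta]_{11}$.*

*Proof.* Put $A=T^\top+I/(2\theta)$, so that $2\omega(A)=2\omega(T)-1/\theta>0$. By (18) and Corollary 4.1,
$$
\frac{d\Sigma_\theta}{d\theta}=\mathcal L_A^{-1}(\Gamma)-\frac1\theta\mathcal L_A^{-2}(\Gamma)\succeq\Big(1-\frac{\ell_n^{(0)}}{2\omega(T)\theta-1}\Big)\mathcal L_A^{-1}(\Gamma).
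$$
The right side is positive semidefinite when $\theta\ge\theta_n$.

For the second claim, take $T=-\frac12I+N$ with $N$ as in the proof of Theorem 4.1, so that $\theta_n=1+\ell_n^{(0)}$. Define
$$
p(t)=p_{n,0}\big((1-1/\theta_n)t\big),\qquad v=\big(p(0),\dots,p^{(n-1)}(0)\big)^\top,\qquad\Gamma=vv^\top.
$$
Then $[\Sigma_\theta]_{11}=\theta\int_0^\infty e^{-(1-1/\theta)t}p(t)^2dt$. At $\theta=\theta_n$, (4) shows that the mean of $t$ under the normalized integrand is $\ell_n^{(0)}/(1-1/\theta_n)=\theta_n$. By (18), the derivative of $[\Sigma_\theta]_{11}$ vanishes there. Since $\log[\Sigma_\theta]_{11}$ is strictly convex in $1/\theta$, this point is the unique minimizer. ∎

For $n=1$, the threshold is the classical gain $1/\omega$. For $n=2$ it is $(3+\sqrt2)/(2\omega)$, and for large $n$ it is asymptotic to $2n/\omega$.

### 6.2 Q-learning

We return to $T=T_{Q^*}$, $n=|\mathcal S||\mathcal A|$ and $\omega_0=(1-\gamma)d_{\min}$. In asymptotic statements, $|\mathcal A|$ is fixed and $|\mathcal S|\to\infty$. Worst cases are taken over MDPs, discount factors and sampling distributions.

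The lower bounds come from a chain along which an error travels for some time before it reaches almost all pairs.

**Lemma 6.1.** *Each of the following properties is achieved by a family of uniformly sampled MDPs with a unique optimal policy, $\omega(T)=\omega_0$, and $\Gamma$ a positive multiple of $xx^\top$ for a unit vector $x$. Here $\psi(u):=e^u\|e^{uT/(2\omega_0)}x\|^2$.*

1) *For fixed $\mathcal S$ and $\mathcal A$, the integral $\int_0^\infty e^{-u}\psi(u)du$ is arbitrarily close to $n$.*

2) *As $n\to\infty$, for each fixed integer $a\ge0$, the probability density proportional to $u^ae^{-u}\psi(u)$ has mean at least $(1-o(1))\log n$.*

The construction is in Appendix 8.2.

**Theorem 6.2.** *For $T=T_{Q^*}$, the supremum of $\omega_0/\mu(T_1)$ equals $n$, whereas $\omega_0/\mu(T_2)\le1+\log n$. For each fixed $m\ge2$, the supremum of $\omega_0/\mu(T_m)$ is*
$$
(1+o(1))\frac{\log n}{m-1}.
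$$

*Proof.* The upper bounds follow from (8) and Theorem 4.2. For the lower bounds, insert the vector $x$ of Lemma 6.1 into (10). Use item 1) when $m=1$, and item 2) with $a=m-2$ when $m\ge2$. ∎

**Theorem 6.3.** *For the lower comparison system of every MDP, the asymptotic mean-squared error $\operatorname{tr}\Sigma_\theta=\lim_kk\,\mathbb E\|Q_k^L-Q^*\|^2$ is nondecreasing on the range*
$$
\theta\ge\frac{1+\frac12\log n}{(1-\gamma)d_{\min}}.
$$
*Moreover, there is a sequence of MDPs with unique optimal policies for which the following hold.*

1) *The minimizing gain is $(\frac12+o(1))\log n/((1-\gamma)d_{\min})$.*

2) *For each fixed $c>1/2$, the error at the gain $c/((1-\gamma)d_{\min})$ is at least $n^{1/(2c)-o(1)}$ times the minimal error.*

*Proof.* Put $A=T+I/(2\theta)$. By (8), $\|e^{tA}\|^2\le ne^{-(2\omega_0-1/\theta)t}$. Theorem 4.2 and (10) give
$$
\mathcal L_A^{-2}(I)\preceq\frac{1+\log n}{2\omega_0-1/\theta}\,\mathcal L_A^{-1}(I)\preceq\theta\,\mathcal L_A^{-1}(I)
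$$
on the stated range. By (18),
$$
\frac d{d\theta}\operatorname{tr}\Sigma_\theta=\operatorname{tr}\Big[\Gamma\big(\mathcal L_A^{-1}(I)-\theta^{-1}\mathcal L_A^{-2}(I)\big)\Big]\ge0.
$$

Now take the MDPs in item 2) of Lemma 6.1, and put $s=1/(2\omega_0\theta)\in(0,1)$. By (7), $\operatorname{tr}\Sigma_\theta$ is a positive multiple, independent of $\theta$, of
$$
\frac{e^{g(s)}}s,\qquad g(s):=\log\int_0^\infty e^{su}e^{-u}\psi(u)\,du.
$$
The function $g$ is convex, so $g'(s)\ge g'(0)\ge(1-o(1))\log n$. Hence the error is strictly decreasing in $\theta$ as long as $2\omega_0\theta<g'(0)$. Together with the first part, this proves item 1).

For item 2), compare $s=1/(2c)$ with $s'=1/\log n$. For large $n$, the ratio of the two errors is at least
$$
\frac{s'}s\,e^{(s-s')g'(0)}\ge n^{1/(2c)-o(1)}.\qquad∎
$$

### 6.3 Comparative analysis

The step-size rule of [3] takes $\theta\ge2/\mu(T_1)$. Theorem 6.2 shows that their estimate $\|G(T)\|\le n/(2\omega_0)$ cannot be improved, so this rule can force a gain of order $n/\omega_0$. By Theorem 6.3, that is far beyond the useful range.

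One more transformation removes the problem. Lemma 3.2 gives
$$
\|I+\alpha T_m\|^2\le1-2\mu(T_m)\alpha+\|T\|^2\alpha^2.
$$
The contraction $\|I+\alpha_kT_2\|^2\le1-2/(k+\xi)$ needed in their argument therefore holds with $\theta=2/\mu(T_2)\le2(1+\log n)/\omega_0$ and $\xi\ge2\|T\|^2/\mu(T_2)^2$. The same lemma replaces their bound $\|T_1\|\le2n^{5/4}d_{\max}$ by $\|T_m\|\le\|T\|\le2\sqrt n\,d_{\max}$.

Analyses in the maximum norm, such as [9], allow a gain that is a constant multiple of $1/\omega_0$. Theorem 6.3 does not improve their worst-case sample complexities. It concerns the exact asymptotic Euclidean error on a given MDP, and shows that for this criterion no constant multiple is always close to optimal.

Finally, the decay rate $1/(2\|G(T)\|)$ obtained from one Lyapunov equation [3, 4, 12] has no lower bound in terms of $\omega(T)$ and $n$ alone. Theorem 4.1 gives the enclosure $\mu(T_m)\le\omega(T)\le\kappa_{n,m}\,\mu(T_m)$ from the second equation on. It requires no spectral gap and no bound on the conditioning of the eigenvectors.

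## 7 Conclusion

We have determined exactly how much of the stability margin is recovered by repeating the Lyapunov similarity transformation, and we have shown that the iteration converges to a normal matrix. The second step already gives sharp upper limits for the optimal gain of a diminishing step-size. In units of the inverse stability margin, the limit is linear in the dimension for general linear stochastic approximation. In units of $1/((1-\gamma)d_{\min})$, it is logarithmic in the number of state-action pairs for the mean-squared error of the lower comparison system. When the optimal policy is not unique, Q-learning can differ from that system at the leading order, and we leave its optimal gain in this case open.

## 8 Appendix

### 8.1 Proof of Lemma 2.1

Define $\mathcal M(Y):=Y+\theta(TY+YT^\top)$. This operator is Hurwitz because $2\theta\omega(T)>1$. By (1), it satisfies $\mathcal M(\Sigma_\theta)+\theta^2\Gamma=0$.

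Put $Z_k=(k+\xi)\mathbb E[y_ky_k^\top]-\Sigma_\theta$. The cross terms between $y_k$ and $w_k$ have mean zero, so (6) gives
$$
Z_{k+1}=Z_k+\frac{\mathcal M(Z_k)}{k+\xi}+\mathcal O\big(k^{-2}\|Z_k\|\big)+o(1/k).
$$
By (9), there is an inner-product norm $|\cdot|$ on matrices in which $\mathcal M$ has a positive dissipation rate. In this norm,
$$
|Z_{k+1}|\le(1-c/k)|Z_k|+o(1/k)
$$
for some $c>0$ and all large $k$. Hence $Z_k\to0$. ∎

### 8.2 Proof of Lemma 6.1

Let $\mathcal S=\{0,\dots,|\mathcal S|-1\}$ and $D=I/n$, and fix an integer $L\ge1$. Under every action, state $0$ is absorbing, and a state $s\ge1$ moves to $\min\{s,L\}-1$. Action $1$ has mean reward $1$, and all other actions have reward $0$. Only the reward at the pair $(0,1)$ is random, and it has positive variance.

Action $1$ is then uniquely optimal at every state, and $\omega(T)=\omega_0=(1-\gamma)/n$. The matrix $\Gamma$ is a positive multiple of $xx^\top$, where $x$ is the indicator vector of $(0,1)$.

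Let $h(s,a)$ be the number of steps that the chain $P\Pi_{Q^*}$ needs to go from $(s,a)$ to the absorbing pair $(0,1)$. All but at most $L|\mathcal A|$ pairs have $h=L$. Expanding the matrix exponential gives
$$
\psi(u)=\sum_{(s,a)}\mathbb P\big(\mathrm{Poisson}(bu)\ge h(s,a)\big)^2,\qquad b:=\frac\gamma{2(1-\gamma)}.
$$
The choice of $\gamma$ allows any $b>0$. As $b\to\infty$, $\psi(u)$ increases to $n$ for every $u>0$. This proves item 1).

For item 2), choose
$$
L=\lceil\log^3n\rceil,\qquad R=\log n-\sqrt{\log n},\qquad b=L/R,\qquad\varepsilon=(\log n)^{-1/2},
$$
and let $n$ be large.

If $u\le(1-\varepsilon)R$, the Chernoff bound gives
$$
\mathbb P(\mathrm{Poisson}(bu)\ge L)\le e^{-\varepsilon^2L/2}\le1/n,
$$
so $\psi(u)\le L|\mathcal A|+1$. If $u\ge R$, the same probability is at least $1/3$ by the central limit theorem, so $\psi(u)\ge n/10$.

The measure $u^ae^{-u}\psi(u)du$ therefore has mass $\mathcal O(\log^3n)$ on $[0,(1-\varepsilon)R]$, and mass at least $e^{\sqrt{\log n}}/10$ on $[R,\infty)$. After normalization, the first interval has probability $o(1)$. The mean is thus at least $(1-o(1))(1-\varepsilon)R=(1-o(1))\log n$. ∎
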